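# Shortest Explanations of Structureless Errors via Convex Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Gross et al. found that compact proofs about a transformer are obstructed by a product of noise-like matrices. The product is small, but bounds assembled from its factors are large. They speculated that its smallness often has no short explanation. We ask how many bits an explanation needs when each factor is checked separately, with unlimited computation, and we answer this for Gaussian factors. At large vocabulary size we determine the exact asymptotic trade-off between length and bound. Below an explicit constant threshold, the length is proportional to the number of parameters, although the true error tends to zero. For deep products, 2.11 bits per weight prevent all compounding, while with 0.63 bits per weight every bound is exponential in depth. Finally, we exhibit a perfectly accurate copying circuit for which explanations of sublinear length certify only vanishing accuracy.

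## 1 Introduction

A proof that uses a mechanistic interpretation must also bound whatever the interpretation leaves out. In the Max-of-$K$ transformers of Gross et al. [1], the remainder in the attention circuit is a product of four matrices whose entries look Gaussian. Their cheap bounds on this product are far above its true size. They suggest that there may be no short account of why such errors fail to compound [1, §5.3].

The failure of particular proof strategies does not settle this, since a cleverer summary of each matrix might succeed. We therefore ask:

> How many bits must separate checks on the factors share in order to certify a given bound on their product?

We allow arbitrary summaries and arbitrary checks (Section 2). For the four-matrix error term, with vocabulary size $v$ much larger than the model dimension $d$, the answer is as follows.

| Normalized bound $\rho$ | Shortest explanation, in nats | What it describes |
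|---|---|---|
| $\rho>4$ | $0$ | nothing; norms suffice |
| $3/4<\rho<4$ | $\Theta(d^2)$ | the inner matrices |
| $0<\rho<3/4$ | $(R+o(1))\,vd$, with $R>0$ explicit | also the embedding |
| $\sqrt{\ln v/d}\ll\rho\ll1$ | $(1+o(1))\,vd\ln(1/\rho)$ | the embedding, at growing precision |

**Table 1.** The cost of each bound (Theorems 1 and 3). The true error is $O(\sqrt{\ln v/d})$.

In this model, then, the speculation is correct. Far enough below $3/4$, each halving of the bound costs one more bit per entry of the embedding.

Depth is less costly than one might expect. The usual analysis of rounded weights needs more precision as the product gets longer. We show that a constant number of bits per weight, independent of depth, is both necessary and sufficient to stop compounding (Theorem 2). We also show that the obstruction affects accuracy itself (Theorem 4).

## 2 Explanations for proofs

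**Explanation template.** Consider a tuple of random matrices. A *cell* is a Cartesian product of Borel sets, one for each matrix. An *explanation* of a statement is a finite family of cells with two properties:

1. The statement holds at every point of every cell.
2. The union of the cells has probability at least $1/2$.

Its *length* is the natural logarithm of the number of cells. To prove the statement for particular weights, one names a cell and checks each matrix against its own set. The first property makes this proof sound for all weights, and the second makes it available for typical ones. All our constructions cover probability $1-o(1)$.

**What the template includes.** Any sound procedure in which separate checks exchange $n$ bits has at most $2^n$ accepting transcripts, each of which defines a cell. This covers the cheap error bounds of [1, Appendix G.2]:

- A product of norms shares one number per matrix.
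- The recursive max row-diff trick shares one $d$-vector per matrix.
- The subproduct and factored SVD bounds need only the inner matrices, a few $d$-vectors, and $d\times d$ Gram matrices.

After rounding, all of these have length $O(d^2\ln v)$.

**Length vs. computation.** We charge only for shared information. Our lower bounds therefore hold however much computation the checks use.

## 3 Setting

**Error term.** Let $A,B\in\mathbb R^{v\times d}$ and $W_1,\dots,W_L\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries. Write $a_i,b_j$ for the rows of $A,B$, and put
$$M=W_L\cdots W_1,\qquad \mathcal E=AMB^T,\qquad y_{jk}=(b_j-b_k)/\sqrt2 .$$
The case $L=2$ is a Gaussian model of the term EQKE_err of [1]. Its max row-diff, divided by $\sqrt2$, is
$$\Delta=\max_{i,\;j\ne k}\,|a_i^TMy_{jk}|.$$
Let $n(\rho)$ be the least length of an explanation of "$\Delta\le\rho$".

**Asymptotics.** Throughout, $d\to\infty$, $v>d$, $L\ge1$ and $L\ln v=o(d)$. "With high probability" means with probability $1-o(1)$. In this regime $\Delta=O(\sqrt{\ln v/d})$ with high probability (Appendix B).

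**Spectrum.** For fixed $L$, the empirical singular value distribution of $M$ converges in probability to a law $\nu_L$ supported in $[0,2^L]$, with
$$\int s^{2p}\,d\nu_L(s)=\frac{\Gamma((L+1)p+1)}{\Gamma(p+1)\,\Gamma(Lp+2)}\qquad(p\ge0)$$
[2, 3]. Its second moment is $1$. We write $m_L$ for its mean, so that $m_2=3/4$. Define
$$D(\theta)=\int\min(s,\theta)\,d\nu_L(s),\qquad R(\theta)=\int\ln_+(s/\theta)\,d\nu_L(s).$$
As $\theta$ runs from $0$ to the top of the support, $D$ increases continuously and strictly from $0$ to $m_L$. We write $D_M$ and $R_M$ for the same averages over the singular values of a matrix $M$.

## 4 Explanations of the error bound

### 4.1 The zero-length baseline

Check that the $a_i$ and $y_{jk}$ have norm at most about $1$, and that each $W_\ell$ has operator norm at most about $2$. This single cell certifies a bound of about $2^L$.

### 4.2 A chain of ellipsoids

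To avoid exponential growth, we share positive definite matrices $P_0,\dots,P_L$. Layer $\ell$ checks
$$W_\ell P_{\ell-1}W_\ell^T\preceq P_\ell .$$
Each $P_\ell$ is allowed a slack comparable to the identity, so it can be taken from a finite codebook. The accumulated slack makes the trace of $P_\ell$ grow. But the cost of naming $P_\ell$ is governed by its log-determinant, and a long Gaussian product contracts most directions. The average cost per layer therefore stays bounded (Appendix D).

### 4.3 Describing the embedding

If $v\gg d$, we can afford to share the inner matrices accurately. Cauchy–Schwarz in the singular basis of $M$ then gives the bound $m_L$.

To go lower, we also share approximations $\hat a_i$ to the rows of $A$. The check on $B$ tests $\hat a_i^TMy_{jk}$ directly, so Cauchy–Schwarz is needed only for $a_i-\hat a_i$. We spend bits only on directions whose singular value exceeds a level $\theta$ (Appendix E).

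## 5 Results

### 5.1 Short explanations cannot improve on multiplying norms

**Theorem 1.** Fix $\varepsilon\in(0,1)$. For large $d$ we have $n((2+\varepsilon)^L)=0$. Conversely, there is a constant $C_\varepsilon$ such that, for large $d$ and all $\rho>0$,
$$\rho\ \ge\ (1-\varepsilon)^{L+2}\,2^L\exp\!\big(-C_\varepsilon(n(\rho)+1)/d^2\big).$$

At fixed depth, the best bound available from $o(d^2)$ bits is thus $2^L$, up to $o(1)$. In particular, sharing any fixed number of singular vectors of the inner matrices gains nothing asymptotically.

### 5.2 A constant number of bits per weight stops compounding

With $\gamma_E$ denoting Euler's constant, put
$$\kappa_0=\ln2-\tfrac14\approx0.4431,\qquad \kappa_1=\tfrac{773}{180}-2\gamma_E-\ln\tfrac{12}{\sqrt5}\approx1.4598.$$
In bits these are about $0.639$ and $2.106$.

**Theorem 2.**

(a) Uniformly in $\rho>0$, we have $n(\rho)\ge d^2\big((\kappa_0-o(1))L-\ln\rho-1\big)$.

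(b) For fixed $\varepsilon>0$, we have $n(1+\varepsilon)\le d^2\big((\kappa_1+o(1))L+\pi\sqrt{2L/\varepsilon}\big)$.

There are $Ld^2$ inner weights. As $L\to\infty$, a budget of $0.63$ bits per inner weight forces an exponentially large bound. A budget of $2.11$ bits certifies $1+\varepsilon$, which is what Cauchy–Schwarz gives with no inner matrices at all.

### 5.3 Tighter bounds require explanations proportional to the model's size

**Theorem 3.** Fix $L$ and let $v/d\to\infty$.

(a) For fixed $\rho>m_L$, we have $n(\rho)=O(d^2)$.

(b) For fixed $\rho\in(0,m_L)$, let $\theta$ solve $D(\theta)=\rho$. Then
$$\frac{n(\rho)}{vd}\longrightarrow R(\theta)>0 .$$

(c) If $\rho\to0$ and $\rho/\sqrt{\ln v/d}\to\infty$, then $n(\rho)=(1+o(1))\,vd\ln(1/\rho)$.

So the construction of Section 4.3 is optimal among all explanations, including its leading constant. The lower bounds hold even if every check sees the inner matrices for free.

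### 5.4 The obstruction extends to accuracy

A maximum over all tokens is a demanding target, so one might hope that average performance is cheaper to explain. Consider an OV circuit $J+\mathcal E$. Here $J$ is a known copying mechanism whose entries are uniformly within $o(1)$ of those of $gI$, for a fixed $g>0$. For example, $J$ may be $g$ times the Gram matrix of $v$ nearly orthogonal unit vectors in $\mathbb R^d$. Call a token *copied* if the diagonal entry is the strict maximum of its row.

**Theorem 4.** Fix $L$ and $0<g<m_L$. With high probability every token is copied. However, for large $d$, every explanation of "at least $\alpha v$ tokens are copied" has length at least
$$\alpha\,(m_L-g)^2\,vd/100-\ln4 .$$

Suppose a Max-of-$K$ model attends only to the maximum token and reads its logits from this circuit. Each token is the maximum with probability at most $K/v$, so accuracy $\beta$ requires $\beta v/K$ copied tokens. For fixed $K$, the model is perfectly accurate with high probability, yet explanations of length $o(vd)$ certify only accuracy $o(1)$.

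## 6 Related Work

**Compact proofs.** Gross et al. [1] introduced the setting and identified the obstacle. Later work constructs or outlines proofs for other models [4, 5]. Mao et al. [6] show that one method, interval bound propagation, loses tightness exponentially with depth at random initialization. We know of no earlier lower bound for this obstacle that covers all summaries of the factors. Passing quadratic forms between layers is a standard verification technique [7]; Theorem 2(b) bounds the cost of describing them.

**Communication and quantization.** Our length is a distributional form of nondeterministic communication complexity [8]. Bounds on rectangles of nearly orthogonal vectors underlie the Gap-Hamming and orthogonality lower bounds [9, 10], which concern one inner product and hold up to constant factors. Woodruff and Zhang [11] study randomized estimation of norms of products. Our statements are true with high probability, so their entire cost comes from soundness.

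The closest exact results are those of Ordentlich and Polyanskiy on mean-squared reconstruction of matrix products, where reverse water-filling also appears [12, 13]. Section 4.3 uses the classical Gaussian test channel from rate–distortion theory. Reconstruction converses do not directly apply here, because an explanation is not required to reconstruct anything.

**Convex geometry and random matrices.** Lemma 7 is a case of a theorem of Haddad [14], which builds on work with Langharst, Putterman, Roysdon and Ye. Tracking convex hulls of reachable vectors is familiar from the joint spectral radius [15]. The recursion in Appendix D is of matrix Kesten type [16].

## 7 Conclusion and Future Work

**Summary.** We turned a speculation about structureless errors into a question about description length. For Gaussian errors we found the exact rate at large vocabulary size, and the cost of preventing compounding to within a factor of $3.3$. We also showed that short explanations can fail to certify the accuracy of a perfect model.

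**Limitations and future work.** We have not closed the gap between $\kappa_0$ and $\kappa_1$. Our results are asymptotic and Gaussian, so they give no numerical bound for the trained $64\times32$ embeddings of [1]. Our constructions use random codebooks and are not claimed to save FLOPs. Conversely, our lower bounds do not exclude proofs whose FLOP count is linear in the number of parameters. They do give a quantitative reason to consider heuristic arguments [17], which may presume independence without certifying its consequences.

## A Subtleties of the model

**What if the outer factors are tied?** In the QK circuit of [1], both outer factors come from one embedding, although the bounds used there are sound for arbitrary pairs. Suppose that $A=B$, with cells still required to be sound for all pairs. Writing $\gamma$ for Gaussian measure, the outer checks pass with probability
$$\gamma(S_A\cap S_B)\le\sqrt{\gamma(S_A)\gamma(S_B)}.$$
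The proof in Appendix E.2 then gives the lower bounds of Theorem 3 with an extra factor $1/2$. The proof of Theorem 3(a) does not use independence of $A$ and $B$. So the threshold $m_L$ is unchanged.

## B Definitions and tools

We write $\gamma$ for the law of independent $N(0,1/d)$ coordinates in any dimension, and $\|\cdot\|$ for the operator norm. A cell is written $S_A\times S_1\times\dots\times S_L\times S_B$. Let $\omega_d$ be the volume of the unit ball, and let $r(X)=(\operatorname{vol}X/\omega_d)^{1/d}$. Since the unit ball has Gaussian measure at most $1$,
$$\omega_d\,(d/2\pi)^{d/2}\le e^{d/2},\qquad\text{and hence}\qquad\gamma(X)\le(\sqrt e\,r(X))^d. \tag{1}$$

We use the following standard facts.

**(F1)** Let $z\sim\gamma$ in $\mathbb R^d$ or $\mathbb R^{2d}$, let $H$ be symmetric, and let $0<\eta\le1$. Then $|z^THz-\operatorname{tr}H/d|\le\eta\|H\|$ except with probability $2e^{-c\eta^2d}$. For fixed $\eta$, we may therefore take union bounds over $\operatorname{poly}(v)$ such events.

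**(F2)** Sets $S,S'$ at Euclidean distance $\delta$ satisfy $\gamma(S)\gamma(S')\le e^{-d\delta^2/4}$ [18].

**(F3)** We have $\Pr(\|W_\ell\|>2+\eta)\le e^{-d\eta^2/2}$, and $\frac1d\ln|\det W_\ell|\to-\frac12$ in probability.

**(F4)** (Blaschke–Santaló.) Suppose $X,Y$ have positive volume, $T$ is invertible, and $|x^TTy|\le\rho$ on $X\times Y$. Then $r(X)r(Y)\le\rho\,|\det T|^{-1/d}$. Convexity is not needed, since one may pass to symmetric convex hulls.

**(F5)** $(d/2\pi)^{d^2/2}\operatorname{vol}\{W:\|W\|\le1\}=\exp\big(d^2(\tfrac34-\ln2+o(1))\big)$ [19].

**(F6)** Consider a product of at most $L+1$ independent variables, each distributed as $\chi^2_d/d$ or $\chi^2_{d+1}/d$. For fixed $\eta>0$ and large $d$, it exceeds $1+\eta$ with probability at most $e^{-c_\eta d/L}$. Indeed, each factor has $s$-th moment at most $e^{s^2/d}$ for integers $s\geq1$, and we apply Markov's inequality with $s=\lfloor d\ln(1+\eta)/(2L+2)\rfloor$.

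By (F6), with high probability all $|My_{jk}|\le2$. A Gaussian tail bound over the independent rows $a_i$ then gives $\Delta=O(\sqrt{\ln v/d})$.

**Lemma 5 (Rows and differences).** Let $X,Y\subset\mathbb R^d$ be closed. If every row of every $A\in S_A$ lies in $X$, then $\gamma(S_A)\le\gamma(X)^v$. If every $y_{jk}$, $j\ne k$, of every $B\in S_B$ lies in $Y$, then $\gamma(S_B)\le\gamma(Y)^{v-1}$.

*Proof.* The first claim is independence of the rows. For the second, we use the geometric Brascamp–Lieb inequality [20] in its Gaussian form: if $\Pi_e\Pi_e^T=I$, $c_e>0$ and $\sum_ec_e\Pi_e^T\Pi_e=I$, then
$$\gamma\{z:\Pi_ez\in Y\text{ for all }e\}\le\gamma(Y)^{\sum_e c_e}.$$
The differences depend only on the projection of $B$ onto the subspace $\sum_jb_j=0$. On that subspace, $\frac2v\sum_{j<k}|y_{jk}|^2=\sum_j|b_j|^2$. So we may take $\Pi_{jk}B=y_{jk}$ and $c_{jk}=2/v$. These weights sum to $v-1$. ∎

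The upper bounds use the usual random coding argument.

**Lemma 6 (Covering).** Let $\omega$ be the random weights, and let $Z$ be an auxiliary variable that measurably indexes cells $C(Z)$. Suppose that, given $\omega$, the variable $Z$ has density $p(z\mid\omega)$ with respect to a fixed probability measure $q$. If with high probability
$$\omega\in C(Z)\quad\text{and}\quad p(Z\mid\omega)\le e^n,$$
then some $\lceil de^n\rceil$ of the cells cover probability $1-o(1)$.

*Proof.* Let $u(\omega)$ be the conditional probability of the displayed event. A cell drawn from $q$ contains $\omega$ with probability at least $e^{-n}u(\omega)$. So $\lceil de^n\rceil$ independent cells all miss $\omega$ with probability at most $e^{-du(\omega)}\le1-u(\omega)+e^{-d}$. The average of this over $\omega$ is $o(1)$. ∎

## C Lower bounds for deep products

The idea is that every cell determines a chain of convex bodies, and that a layer is unlikely to map one body into the next unless their volumes grow.

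**Lemma 7 (Haddad [14, Theorem 4.5]).** Let $K,K'\subset\mathbb R^d$ be origin-symmetric convex bodies, and let $\mu$ be Lebesgue measure or $\gamma$. Then
$$\mu\{W:WK\subset K'\}\le\mu\{W:\|W\|\le r(K')/r(K)\}.$$

*Proof.* We recall the argument. Fix all rows of $W$ but the last. If $w,w'$ are admissible last rows for $K'$, then $(w-w')/2$ is admissible for the Steiner symmetral of $K'$ in the last coordinate. The measure on rows is even and log-concave, so this symmetrization does not decrease the left side.

By rotation invariance we may iterate in arbitrary directions. In the limit, $K'$ is replaced by the ball of radius $r(K')$. The condition now says that $W^T$ maps the unit ball into $r(K')K^\circ$. Symmetrizing again gives the condition $\|W\|\le r(K')r(K^\circ)$. Finally, $r(K^\circ)\le1/r(K)$ by (F4). ∎

**Lemma 8 (Structure of a cell).** Suppose $\Delta\le\rho$ on a cell of positive probability. Then there are symmetric convex bodies $X,Y$ and numbers $\lambda_\ell>0$ such that
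$$r(X)\,r(Y)\prod_\ell\lambda_\ell\le\rho,\qquad \gamma(S_A)\gamma(S_B)\le(\gamma(X)\gamma(Y))^d,$$
and $\mu(S_\ell)\le\mu\{\|W\|\le\lambda_\ell\}$ for both measures of Lemma 7.

*Proof.* Let $X$ be the closed symmetric convex hull of all rows occurring in $S_A$. Let $Y=K_0$ be that of all $y_{jk}$ occurring in $S_B$. Lemma 5 and $v>d$ give the second inequality, and show that both sets have interior.

Let $K_\ell$ be the closed convex hull of $\bigcup_{W\in S_\ell}WK_{\ell-1}$. Since the cell is a product, $|x^Tz|\le\rho$ for all $x\in X$ and $z\in K_L$. Each $S_\ell$ contains an invertible matrix, so every $K_\ell$ has interior. It follows that $X$ and $K_L$ are bounded, and then that every $K_\ell$ is bounded.

Put $\lambda_\ell=r(K_\ell)/r(K_{\ell-1})$. The first inequality is (F4) for $X$ and $K_L$. The last is Lemma 7. ∎

**Proof of Theorem 1.** The upper bound is the cell of Section 4.1, which has high probability by (F1) and (F3).

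For the lower bound, we claim that for some $c=c(\varepsilon)\in(0,\frac12]$, all large $d$ and all $t>0$,
$$\gamma\{|x|\le t\}\le\Big(\frac t{1-\varepsilon}\Big)^{cd},\qquad \gamma\{\|W\|\le t\}\le\Big(\frac t{2-2\varepsilon}\Big)^{cd^2}. \tag{2}$$
In each inequality we may assume that the right side is below $1$.

Suppose first that $t\le1/(2e)$. By (1), applied to each row in the matrix case, the left sides are at most $(\sqrt e\,t)^d$ and $(\sqrt e\,t)^{d^2}$. Since $\sqrt e\,t\le(t/2)^{1/2}$, the claim holds.

For larger $t$, the right sides are at least $(4e)^{-cd}$ and $(4e)^{-cd^2}$. It is therefore enough to bound the left sides by $e^{-c'd}$ and $e^{-c'd^2}$ for some $c'(\varepsilon)>0$. The first bound is (F1). For the second, the quarter-circle law shows that with probability at least $1/2$, a fixed fraction of the singular values of $W$ exceed $2-\varepsilon$. Such matrices are at Frobenius distance $\Omega_\varepsilon(\sqrt d)$ from $\{\|W\|\le2-2\varepsilon\}$, and (F2) applies. This proves (2).

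Among sets of given volume, the centered ball has the largest Gaussian measure. So Lemma 8 and (2) bound the probability of any cell by
$$\Big(\frac{\rho}{(1-\varepsilon)^{L+2}\,2^L}\Big)^{cd^2}.$$
Some cell has probability at least $e^{-n(\rho)}/2$. The theorem follows with $C_\varepsilon=1/c$. ∎

**Proof of Theorem 2(a).** Fix $\eta>0$. With high probability, $\sum_\ell\|W_\ell\|_F^2\ge(1-\eta)Ld$. On this event the joint density of the $W_\ell$ is at most $(d/2\pi)^{Ld^2/2}e^{-(1-\eta)Ld^2/2}$.

Apply Lemma 8 with Lebesgue measure, together with (1) and (F5). The part of any cell inside the event has probability at most
$$\Big(e\,r(X)r(Y)\prod_\ell\lambda_\ell\Big)^{d^2}e^{Ld^2(\frac14-\ln2+\frac\eta2+o(1))}\le(e\rho)^{d^2}e^{-Ld^2(\kappa_0-\frac\eta2-o(1))}.$$
These parts cover probability at least $1/4$. Take logarithms and let $\eta\to0$. ∎

## D Details of the ellipsoid explanation

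We prove Theorem 2(b). Put $T=L/\varepsilon$. Let $G_1,\dots,G_L\sim\gamma$ be auxiliary $d\times(d+1)$ matrices, independent of each other and of the weights. Define
$$P_0=TI,\qquad P_\ell=W_\ell P_{\ell-1}W_\ell^T+G_\ell G_\ell^T .$$

### D.1 Bounding the determinants

Write $\psi(m)=m-1-\ln m$.

**Lemma 9.** Let $G\sim\gamma$ be $d\times N$ with $N\geq d$, let $H\succeq0$ be a fixed $N\times N$ matrix, and let $0<m\le1$. Then
$$\mathbb E\det(I+GHG^T)\le m^{-1}e^{d\psi(m)}\det(I+mH).$$

*Proof.* We may take $H$ diagonal. Let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues. A $k\times k$ minor of $G$ has second moment $k!/d^k$. Hence Cauchy–Binet gives, for $k\le d$,
$$\mathbb E\,e_k(GHG^T)=e_k(H)\prod_{j=0}^{k-1}(1-j/d).$$
Comparing a decreasing sum with its integral,
$$\sum_{j=0}^{k-1}\ln\frac{1-j/d}m\le\ln\frac1m+d\int_m^1\ln\frac um\,du=\ln\frac1m+d\psi(m).$$
So the product is at most $m^{k-1}e^{d\psi(m)}$. Sum over $k$. ∎

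**Lemma 10.** Put $\varphi=\frac{182}{45}-2\gamma_E-\ln6$. With high probability,
$$\sum_{\ell=1}^L\ln\det(I+P_\ell/5)\le d\,\big(\varphi L+\pi\sqrt{2T}\big)+O(L\ln d).$$

*Proof.* Set
$$t_k=\frac2{(k+2)(k+5)},\qquad u_k=t_k/t_{k-1},$$
so that $t_0=1/5$. Condition on $P_{j-1}$, and apply Lemma 9 with $G=[W_j\;\,G_j]$, $H=t_{k-1}\operatorname{diag}(P_{j-1},I_{d+1})$ and $m=u_k$. This gives
$$\mathbb E\det(I+t_{k-1}P_j)\le u_k^{-1}e^{d\psi(u_k)}(1+t_k)^{d+1}\,\mathbb E\det(I+t_kP_{j-1}). \tag{3}$$

The sequence $t_k$ is chosen so that the factors telescope. We have
$$1+t_k=\frac{(k+3)(k+4)}{(k+2)(k+5)},\qquad 1-u_k=\frac{2/3}{k+2}+\frac{4/3}{k+5}.$$
Thus $\prod_{k\ge1}(1+t_k)=5/3$. With $h_N$ denoting the harmonic numbers,
$$\sum_{k=1}^N\psi(u_k)=\ln\frac{(N+2)(N+5)}{10}-\tfrac23(h_{N+2}-h_2)-\tfrac43(h_{N+5}-h_5),$$
which increases to $\frac{182}{45}-2\gamma_E-\ln10=\varphi-\ln\frac53$.

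Iterating (3) for $k=1,\dots,\ell$, with $j=\ell+1-k$, now yields
$$\mathbb E\det(I+P_\ell/5)\le\tfrac53\,(t_0/t_\ell)\,e^{d\varphi}\,(1+Tt_\ell)^d .$$
Apply Markov's inequality with a factor $d^2$, and take a union bound over $\ell\le L<d$. With high probability, for every $\ell$,
$$\ln\det(I+P_\ell/5)\le d\varphi+d\ln(1+2T/\ell^2)+O(\ln d).$$
Finally, sum over $\ell$ and use $\prod_{\ell\ge1}(1+z^2/\ell^2)=\sinh(\pi z)/(\pi z)\le e^{\pi z}$ with $z=\sqrt{2T}$. ∎

### D.2 Proof of Theorem 2(b)

**Cells.** Let $(1+\eta)^2=1+\varepsilon$. To $Z=(P_1,\dots,P_L)$ associate the cell
$$|y_{jk}|^2\le1+\eta,\qquad W_\ell P_{\ell-1}W_\ell^T\preceq P_\ell,\qquad a_i^TP_La_i\le(1+\eta)(T+L),$$
with the conditions imposed for all indices. At every point of this cell $TMM^T\preceq P_L$. Hence $\Delta^2\le(1+\eta)^2(1+L/T)=(1+\varepsilon)^2$.

**Membership.** The conditions on the $W_\ell$ hold by construction, and those on $B$ hold with high probability by (F1). For $A$, unroll the recursion:
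$$a_i^TP_La_i=T\,|M^Ta_i|^2+\sum_{\ell=1}^L|G_\ell^TW_{\ell+1}^T\cdots W_L^Ta_i|^2 .$$
By rotation invariance, each squared norm is distributed as a product of the kind in (F6). Since $L\ln v=o(d)$, all $(L+1)v$ of them are at most $1+\eta$ with high probability.

**Length.** Put $s=d(d+1)/2$, and let $\Gamma_d$ be the multivariate gamma function. The following are probability densities on positive definite matrices [21]:
$$f(X)=\frac{(d/2)^s\,e^{-d\operatorname{tr}X/2}}{\Gamma_d(\frac{d+1}2)},\qquad q_0(P)=\frac{5^{-s}\,\Gamma_d(d+1)}{\Gamma_d(\frac{d+1}2)^2}\det(I+P/5)^{-(d+1)} .$$
The first is the Wishart density of $G_\ell G_\ell^T$. The second is a scaled matrix beta density of the second kind.

Given the weights, $Z$ has density $\prod_\ell f(P_\ell-W_\ell P_{\ell-1}W_\ell^T)$. Its log-density relative to $q=q_0^{\otimes L}$ is therefore
$$\sum_{\ell=1}^L\Big[\ln c_d-\tfrac d2\|G_\ell\|_F^2+s\ln5+(d+1)\ln\det(I+P_\ell/5)\Big], \tag{4}$$
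where
$$c_d=(d/2)^s\prod_{j=2}^{d+1}\frac{\Gamma(j/2)}{\Gamma((j+d+1)/2)}.$$
In Stirling's formula the terms of order $d^2\ln d$ cancel, leaving
$$\frac{\ln c_d}{d^2}\to\frac12\Big(\int_0^1-\int_1^2\Big)(x\ln x-x)\,dx=\tfrac34-\ln2 .$$
Also, $\sum_\ell\|G_\ell\|_F^2=(1+o(1))Ld$ with high probability. By Lemma 10, (4) is then with high probability at most
$$Ld^2\big(\tfrac14-\ln2+\tfrac12\ln5+\varphi+o(1)\big)+\pi d^2\sqrt{2T}.$$
The constant in parentheses is $\kappa_1$. Lemma 6 completes the proof. ∎

## E The exact rate

Here $L$ is fixed, and $\eta\in(0,1)$ is a small constant.

### E.1 Upper bounds in Theorem 3

**Lemma 11.** Let $\hat M$ be deterministic with $\|\hat M\|\le3^L$, and suppose $\theta/\sqrt{\ln v/d}\to\infty$. There are at most $\lceil d\,e^{vd(R_{\hat M}(\theta)+\eta)}\rceil$ products $S_A\times S_B$ on which
$$|a_i|,\ |y_{jk}|\le2,\qquad|a_i^T\hat My_{jk}|\le D_{\hat M}(\theta)+2\eta\theta,$$
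and which cover probability $1-o(1)$, uniformly in $\hat M$. If $\theta\ge\|\hat M\|$, one product suffices.

*Proof.* Rotate the rows of $A$ and $B$ so that $\hat M=\operatorname{diag}(\sigma_r)$ with $\sigma_r\ge0$. Put $\tau_r=\min(1,\theta/\sigma_r)$. Realize $a_i=\hat a_i+\xi_i$, where all coordinates are independent centered Gaussians, with variances $(1-\tau_r^2)/d$ and $\tau_r^2/d$ respectively.

To $Z=(\hat a_i)$ associate the product defined by $|a_i|,|y_{jk}|\le2$ and
$$\sum_r\frac{\sigma_r}{\tau_r}(a_i-\hat a_i)_r^2\le D_{\hat M}(\theta)+\eta\theta,$$
$$\sum_r\sigma_r\tau_r\,(y_{jk})_r^2\le D_{\hat M}(\theta)+\eta\theta,\qquad|\hat a_i^T\hat My_{jk}|\le\eta\theta .$$
Given $Z$, each condition involves only $A$ or only $B$. Cauchy–Schwarz gives the claimed bound.

Since $\sigma_r\tau_r=\min(\sigma_r,\theta)$, the quadratic conditions hold with high probability by (F1). With high probability all $|\hat a_i|\le2$. Given such $\hat a_i$, each of the at most $v^3$ cross terms is a centered Gaussian of variance at most $4\cdot9^L/d$. So the last condition also holds with high probability.

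By Bayes' rule, the log-density of $Z$ given $A$, relative to the law of $Z$, is
$$v\sum_r\ln\frac1{\tau_r}+\frac d2\sum_i|a_i|^2-\frac d2\sum_{i,r}\frac{\xi_{ir}^2}{\tau_r^2}.$$
The first term is $vdR_{\hat M}(\theta)$. The other two are each half a $\chi^2_{vd}$ variable, so their difference is $o(vd)$ with high probability. Apply Lemma 6. If $\theta\ge\|\hat M\|$, then $Z=0$ and there is only one product. ∎

Now take an operator-norm $\delta$-net of $\{\|W\|\le3\}$, with $\delta=\eta\theta/(4L3^{L-1})$. It needs at most $(1+6/\delta)^{d^2}$ points. For each tuple of net points $\hat W_\ell$, impose $\|W_\ell\|\le3$ and $\|W_\ell-\hat W_\ell\|\le\delta$, and apply Lemma 11 to $\hat M=\hat W_L\cdots\hat W_1$. On the resulting cells $\|M-\hat M\|\le\eta\theta/4$, so
$$\Delta\le D_{\hat M}(\theta)+3\eta\theta .$$

For fixed $\theta$, keep only the tuples with $D_{\hat M}(\theta)\le D(\theta)+\eta\theta$ and $R_{\hat M}(\theta)\le R(\theta)+\eta$. These still cover probability $1-o(1)$, because the spectrum of $M$ converges and singular values are 1-Lipschitz in operator norm. Hence
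$$n\big(D(\theta)+4\eta\theta\big)\le vd\,(R(\theta)+2\eta)+O(d^2).$$

For (b), let $\theta$ increase to the solution of $D(\theta)=\rho$, and let $\eta\to0$ fast enough that $D(\theta)+4\eta\theta\le\rho$.

For (a), take $\theta=3^L$ and $\eta$ small. Then $D(\theta)=m_L$, and only the net contributes to the length.

For (c), take $\theta=\rho/4$ and keep all tuples. Then $D_{\hat M}(\theta)\le\theta$ and $R_{\hat M}(\theta)\le\ln(3^L/\theta)$. The net costs $O(d^2\ln(1/\rho))$, which is $o(vd\ln(1/\rho))$. ∎

### E.2 Lower bounds in Theorem 3

Applying (F4) directly to $M$ would be wasteful, because small singular values shrink its determinant. We first raise those singular values to $\theta$, at a cost that typicality of the rows controls.

Consider an explanation with $N$ cells. Given any high-probability event for the inner matrices, Fubini's theorem lets us fix $(W_\ell)$ in that event so that the cells containing $(W_\ell)$ cover at least $1/3$ of the pairs $(A,B)$. We specify the event at the end. Rotate so that $M=\operatorname{diag}(\sigma_r)$ with $\sigma_r>0$.

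For $\theta\ge0$, put $H=\operatorname{diag}((\theta-\sigma_r)_+)$. Then $\operatorname{tr}H/d=\theta-D_M(\theta)$. By (F1), with high probability every $z\in\{a_i\}\cup\{y_{jk}:j\neq k\}$ satisfies
$$|z|^2\ge1-\eta,\qquad z^THz\le\theta-D_M(\theta)+\eta\theta. \tag{5}$$
Intersect each $S_A$ and $S_B$ with these conditions. The resulting products cover probability at least $1/4$, so one of them has probability at least $1/(4N)$.

For this product, let $X$ and $Y$ be the closures of the sets of occurring rows $a_i$ and differences $y_{jk}$. On $X\times Y$ we have $|x^TMy|\le\rho$. Cauchy–Schwarz for $H$ and (5) then give
$$|x^T(M+H)y|\le\rho':=\rho+\theta-D_M(\theta)+\eta\theta .$$

By (1) and the first condition in (5), the Gaussian density on $X$ and on $Y$ is at most $e^{\eta d/2}/\omega_d$. So (F4) yields
$$\gamma(X)\gamma(Y)\le\frac{e^{\eta d}\,\rho'^{\,d}}{\prod_r\max(\sigma_r,\theta)} .$$
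Lemma 5 gives $1/(4N)\le(\gamma(X)\gamma(Y))^{v-1}$. Therefore
$$\frac{\ln(4N)}{(v-1)d}\ \ge\ \frac1d\sum_r\ln\max(\sigma_r,\theta)-\ln\rho'-\eta. \tag{6}$$

For (b), let $D(\theta)=\rho$, and use the event that $D_M(\theta)\ge\rho-\eta\theta$ and $R_M(\theta)\ge R(\theta)-\eta$. The first term on the right of (6) is $R_M(\theta)+\ln\theta$, and $\rho'\le(1+2\eta)\theta$. So the right side is at least $R(\theta)-4\eta$. Let $\eta\to0$.

For (c), take $\theta=0$, and use the event $\frac1d\ln|\det M|\ge-L/2-\eta$ from (F3). The right side of (6) is at least $\ln(1/\rho)-L/2-2\eta$. ∎

## F Proof of Theorem 4

With high probability $\Delta=o(1)$, so every token is copied.

For the lower bound, put $\eta=(m_L-g)/5$ and read token indices modulo $v$. Consider an explanation with $N$ cells. As in Appendix E.2, fix the inner matrices and rotate so that $M$ is diagonal and positive. We may arrange that
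$$\|M\|\le3^L,\qquad\operatorname{tr}M/d\ge m_L-\eta,\qquad\operatorname{tr}M^2/d\le3/2 .$$
By (F1), with high probability $B$ satisfies, for every $i$,
$$b_{i+1}^TM(b_{i+1}-b_i)\ge m_L-2\eta,\qquad|M(b_{i+1}-b_i)|\le2 .$$
After imposing these conditions, some product $S_A\times S_B$ still has probability at least $1/(4N)$. At every point of it,
$$\mathcal E_{i,i+1}-\mathcal E_{ii}=a_i^TM(b_{i+1}-b_i)\ge m_L-2\eta-2\,|a_i-b_{i+1}| .$$
If token $i$ is copied, the left side is less than $J_{ii}-J_{i,i+1}$, which is at most $g+\eta$ for large $d$. This forces $|a_i-b_{i+1}|>\eta$.

Let $S'$ be the image of $S_B$ under the cyclic shift of rows, so that $\gamma(S')=\gamma(S_B)$. At least $\alpha v$ tokens are copied at every point of the product. Hence $\operatorname{dist}(S_A,S')^2\ge\alpha v\eta^2$. By (F2),
$$\frac1{4N}\le\gamma(S_A)\gamma(S')\le e^{-\alpha vd\eta^2/4}.$$
Since $\eta^2/4=(m_L-g)^2/100$, this is the claimed bound. ∎
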